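# Feasible and Self-Financing Distributed Mechanisms for Network Resource Allocation: The Role of Odd Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed mechanism, an agent's rate and tax depend only on her own message and those of her neighbors. We ask when such a mechanism can work without outside capacity or outside money. No unilateral deviation from a pure Nash equilibrium should overload a link or cause a deficit, and no money should be burned at equilibrium.

We answer this question for smooth ($C^\infty$) mechanisms that fully implement the efficient allocation. The answer covers every connected message-exchange graph and every unicast or multirate multicast network. It consists of three conditions on the face of the rate region that contains the optimum. If one fails, the requirements fail for almost every economy with that face, whatever the message dimension. Conversely, a single smooth, budget balanced mechanism meets them whenever all three hold.

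For one unicast link and positive optimal rates, the conditions hold exactly when the message-exchange graph has an odd cycle. In particular, they fail on every tree. We also give the exact conditions when money may be burned and when smoothness is dropped.

## I. Introduction

Heydaribeni and Anastasopoulos [1] study rate allocation among strategic agents who exchange messages along a tree. Their mechanisms implement the efficient allocation in Nash equilibria (NE) for the unicast transmission protocol (UTP) and the multirate multicast transmission protocol (MMTP). Every allocation and tax is computed locally, so no center has to process messages.

Two other forms of outside help remain. First, the equilibrium taxes have a positive sum, which someone must absorb. Second, an agent who raises her demand is promised a rate that the network may be unable to carry. The equilibrium therefore rests on comparisons with outcomes that cannot be delivered.

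We ask whether a distributed mechanism can dispense with both forms of help. Call an NE *deliverable* if every unilateral deviation from it gives feasible rates. Call it *self-financing* if its taxes sum to zero and no unilateral deviation causes a deficit.

Our contribution is a characterization of these properties for fully implementing mechanisms. It uses three conditions, stated precisely in Section II.

- **C1.** An agent whose rate is not already the largest possible can gain rate at the expense of her neighbors alone.
- **C2.** Every movement along the optimal face is a sum of such movements, each confined to one neighborhood.
- **C3.** The message-exchange graph has an odd cycle, or its two sides can move along the optimal face independently.

| Mechanism | Requirement at NE | Exact conditions |
|---|---|---|
| arbitrary, or locally Lipschitz | deliverable and self-financing | C1 |
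| smooth | deliverable, no deficit, surplus allowed | C1, C2 |
| smooth | deliverable and self-financing | C1, C2, C3 |

In each row, one mechanism meets the requirement for all economies that satisfy the conditions. Condition C1 is necessary for every economy, and C2 and C3 are necessary for almost every economy.

### A. Relevant Literature

Distributed mechanisms are constructed in [1], in [2] for private and public goods, and in [3] for energy communities. The feasibility and budget guarantees of [1] and [2] hold at NE. We know of no earlier characterization of the graphs on which such guarantees can survive deviations.

The closest results concern agents who all hear one another. Hurwicz [4] gave smooth balanced mechanisms for three or more agents, allowing negative consumption out of equilibrium. For two agents, impossibility results for smooth balanced mechanisms are due to Reichelstein [5] and to Hurwicz and Weinberger [6]. Our proof for C3 extends this two-agent obstruction: to first order, any bipartite graph behaves like two traders. Conditions C1 and C2 always hold on a complete graph, so they do not arise in that literature.

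Generic inefficiency of NE was studied with Sard-type arguments by Dubey [7]. Our construction takes unanimous announcements and an integer game from Maskin [8], and the designated neighbor $\phi(i)$ from [1]. Self-financing trade on networks is also studied in [9], where the obstacle is information rent.

Section II gives the model, Section III the mechanism, and Section IV an example. Section V contains the main theorems, and Section VI treats the first two rows of the table. Section VII concludes. The lemmas are proved in the Appendix.

## II. Model

The agents are $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. An *economy* is a profile $v$ of strictly concave, increasing, twice continuously differentiable functions $v_i:\mathbb R_+\to\mathbb R$. We write $\nabla v(x)=(v_i'(x_i))_i$, which is a strictly positive vector.

### A. Transmission Protocols

Link $l$ has capacity $c^l>0$ and users $\mathcal N^l$, and every agent uses some link. Under MMTP, $\mathcal G_k^l$ denotes the users of link $l$ in group $k$. The rate regions for UTP and MMTP are, respectively,

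$$X=\Big\{x\ge0:\sum_{i\in\mathcal N^l}x_i\le c^l\ \ \forall l\Big\},\qquad X=\Big\{x\ge0:\sum_k\max_{i\in\mathcal G_k^l}x_i\le c^l\ \ \forall l\Big\}.$$

We use only that $X\subset\mathbb R_+^N$ is a full-dimensional polytope and is *down-closed*: $0\le y\le x\in X$ implies $y\in X$. The efficient allocation $x^*(v)$ is the unique maximizer of $\sum_i v_i(x_i)$ on $X$.

For a face $F$ of $X$, let $\operatorname{ri}F$ be its relative interior and $K_F$ the linear space parallel to it. Its normal cone $Q_F$ consists of the vectors $q$ for which every point of $F$ maximizes $q\cdot x$ on $X$. This cone spans $K_F^\perp$. We call $F$ *efficient* if $Q_F$ contains a strictly positive vector.

An economy *has face $F$* if $x^*\in\operatorname{ri}F$. In that case $\nabla v(x^*)\in Q_F$, so $F$ is efficient.

Let $P_F$ be the set of agents whose rates are positive on $\operatorname{ri}F$. It is nonempty when $F$ is efficient, and all other rates vanish on $F$. Agent $i$ is *saturated* on $F$ if $x_i=\max_{y\in X}y_i$ throughout $F$. Otherwise $x_i$ is below this maximum throughout $\operatorname{ri}F$.

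For $\theta\in\mathbb R_+^N$, put $v_i^\theta(x_i)=v_i(x_i)+\theta_ix_i$. We say that *almost no economy with face $F$* has a property if, for every $v$, the set of $\theta$ for which $v^\theta$ has face $F$ and has the property is Lebesgue null.

This notion is not vacuous. For efficient $F$, the map

$$(x,q)\mapsto\theta=q-\nabla v(x)\tag{1}$$

is continuous and injective on the $N$-dimensional set $\operatorname{ri}F\times\{q\in\operatorname{ri}Q_F:q>\nabla v(0)\}$, because $x=x^*(v^\theta)$ there. By invariance of domain, $v^\theta$ has face $F$ for a nonempty open set of $\theta$.

### B. Message-Exchange Network

Messages are exchanged on a connected undirected graph $G$ on $\mathcal N$. Let $\mathcal N(i)$ be the neighbors of $i$ and put $\mathcal N[i]=\mathcal N(i)\cup\{i\}$. Fix one neighbor $\phi(i)$ of each agent.

A *distributed mechanism* has message spaces $\mathcal M_i$, rates $\hat x_i(m)\ge0$ and taxes $\hat t_i(m)$, where $\hat x_i$ and $\hat t_i$ depend only on $(m_j)_{j\in\mathcal N[i]}$. Agent $i$ receives $v_i(\hat x_i)-\hat t_i$. All equilibria below are pure. The mechanism

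- *fully implements* if every economy has an NE and every NE gives $x^*$;
- is *individually rational* if every agent receives at least $v_i(0)$ at every NE;
- is *budget balanced* if $\sum_i\hat t_i(m)=0$ for all $m$;
- is *smooth* if the $\mathcal M_i$ are smooth manifolds and all $\hat x_i,\hat t_i$ are $C^\infty$.

Manifolds may have countably many components. Messages in half-lines or closed intervals are covered by substitutions such as $s^2$ and $\sin^2s$.

An NE $m$ is *deliverable* if $\hat x(m_i',m_{-i})\in X$ for all $i$ and $m_i'$. It is *self-financing* if $\sum_j\hat t_j(m)=0$ and $\sum_j\hat t_j(m_i',m_{-i})\ge0$ for all $i$ and $m_i'$.

### C. Three Conditions

Let $x^{(i)}$ be $x$ with its coordinates in $\mathcal N(i)$ set to zero, and define

$$g_i(x)=\max\{s\ge0:x^{(i)}+se_i\in X\}.$$

This function is concave and nonnegative on $X$. On $\operatorname{ri}F$ it is therefore continuous, and it is either everywhere positive or identically zero. The conditions on an efficient face $F$ are as follows.

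- **C1.** $g_i>0$ on $\operatorname{ri}F$ for every unsaturated agent $i$.
- **C2.** $K_F$ is spanned by vectors each of which is supported in some $\mathcal N[j]$.
- **C3.** Either $G$ has an odd cycle, or $G$ is bipartite with sides $S,\bar S$ and $z_S\in K_F$ for all $z\in K_F$. Here $z_S$ is $z$ with its coordinates in $\bar S$ set to zero.

## III. Distributed Mechanism

Call an efficient face *served* if it satisfies C1–C3. For each efficient face choose linear maps $\Pi_j:K_F\to\mathbb R^N$ such that

$$\sum_j\Pi_jz=z,\qquad \Pi_jz\text{ is supported in }\mathcal N[j].\tag{2}$$

If $F$ is served, use C2 to choose them with values in $K_F$. Otherwise, let $\Pi_j$ be the coordinate projection onto $\{i:\phi(i)=j\}$. In both cases $[\Pi_jz]_i=0$ whenever $x_i$ is constant on $F$.

If $G$ is bipartite, we also have

$$[\Pi_jz]_j=0.\tag{3}$$

This is clear for the coordinate projections. On a served face, C3 puts $[\Pi_jz]_je_j$ in $K_F$. Since $K_F$ is orthogonal to a strictly positive vector, (3) follows.

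### A. Message Components

A *label* $(F,C,\varepsilon)$ consists of an efficient face $F$, a face $C$ of $Q_F$, and a number $\varepsilon\in\{1,\frac12,\frac13,\dots\}$. A *proposal* with this label is a pair $(x,q)\in\operatorname{ri}F\times\operatorname{ri}C$ such that

- $q>0$, and $q_ix_i>N\varepsilon$ for all $i\in P_F$;
- if $F$ is served, $g_i(x)>2\varepsilon$ for every unsaturated $i$.

Set $\eta_i=0$ if $i$ is saturated on $F$, and $\eta_i=\varepsilon$ otherwise.

The proposals with a given label form an open subset of an affine space of dimension at most $N$. Add dummy coordinates to make this dimension $N$, and let $\Omega$ be the disjoint union over all labels.

By Whitney's embedding theorem and the tubular neighborhood theorem [10], we may regard $\Omega$ as a closed submanifold of $\mathbb R^{2N+1}$ and a smooth retract of an open set $U$. Through the retraction, every $\omega\in U$ has a locally constant label and a proposal $(x(\omega),q(\omega))$ that depends smoothly on $\omega$.

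Let $\omega',\omega\in U$ have the same label, with proposals $(x',q')$ and $(x,q)$. Define the following functions of $(\omega',\omega)$:

$$\delta_j=\Pi_j(x'-x),\qquad \tau_i=\tfrac12(q_i'+q_i)[\delta_i]_i,$$

$$\rho_i=\mathbf 1_{P_F}(i)\,\frac{(q_i'-q_i)^2+[\delta_i]_i^2}{4q_i},\qquad A_i=x_i+[\delta_i]_i-\rho_i.$$

Here $\delta_j$ is the part of a proposed change that agent $j$ can carry out, $\tau_i$ is the charge for agent $i$'s own gain, and $\rho_i$ is a rate penalty. The function $\tau_i$ changes sign when its arguments are exchanged. Also,

$$q_i(A_i-x_i)\le\tau_i.\tag{4}$$

Indeed, the difference between the two sides is $(q_i'-q_i+[\delta_i]_i)^2/4$ for $i\in P_F$, and both sides vanish otherwise.

Let $\Delta=\{(\omega,\omega):\omega\in\Omega\}$. Choose a symmetric open neighborhood $W\subset U\times U$ of $\Delta$ on which the two labels agree and, for all $i,j$,

$$|[\delta_j]_i|\le\min\{x_i'/N,\varepsilon\},\qquad \rho_i\le x_i'/N,\qquad|\tau_i|\le\varepsilon,\tag{5}$$

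$$x+2\delta_j\in F\quad\text{if $F$ is served}.\tag{6}$$

Such a neighborhood exists. The inequalities in (5) are strict on $\Delta$ for $i\in P_F$, and their left sides vanish identically for other $i$. Condition (6) holds near $\Delta$ because $\delta_j\in K_F$ and $x\in\operatorname{ri}F$.

Since $\Delta$ is closed, there is a smooth symmetric function $\chi:\mathbb R^{2N+1}\times\mathbb R^{2N+1}\to[0,1]$ that is supported in $W$ and equals $1$ exactly on $\Delta$. Any product with a factor $\chi$ is extended by zero outside $W$, which preserves smoothness.

Agent $i$ announces $m_i=(\omega_i,u_i,w_i,b_i,\beta_i)$, with the following components.

| Component | Range | Purpose |
|---|---|---|
| $\omega_i$ | $\mathbb R^{2N+1}$ | proposes rates and prices |
| $u_i$ | $[0,1]$ | buys rate |
| $w_i$ | $[0,1]$ | sells rate |
| $b_i$ | $[0,1]$ | reports disagreement among neighbors |
| $\beta_i$ | $\mathbb R$ | lowers a fine |

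Writing $u_i,w_i,b_i$ as squared sines makes $\mathcal M_i=\mathbb R^{2N+5}$.

### B. Allocation Functions

Write $\chi_{ij}=\chi(\omega_i,\omega_j)$, and set

$$a_i=x_i(\omega_i)-\sum_{j\in\mathcal N(i)}[\delta_j(\omega_i,\omega_j)]_i-\rho_i(\omega_i,\omega_{\phi(i)}),\qquad D_i=\sum_{j,k\in\mathcal N(i)}(1-\chi_{jk}).$$

The sum in $D_i$ includes the terms with $j=k$. The allocation is

$$\hat x_i=(1-w_i)(a_i+u_i\eta_i)\prod_{j\in\mathcal N(i)}\chi_{ij}(1-u_j)\;+\;b_iD_i.\tag{7}$$

By (5), $a_i\ge0$ whenever the product is nonzero. Hence $\hat x_i\ge0$ for all messages.

### C. Tax Functions

If $G$ has an odd cycle, choose for each agent $k$ edge weights $\gamma^k_{ij}=\gamma^k_{ji}$ such that

$$\sum_{j\in\mathcal N(i)}\gamma_{ij}^k=\mathbf 1\{i=k\}.\tag{8}$$

To obtain them, follow a closed walk of odd length from $k$ and add $+\frac12,-\frac12,\dots,+\frac12$ to its successive edges. If $G$ is bipartite, put $\gamma=0$. In that case every $\tau_k$ vanishes by (3).

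Agent $i$ pays each neighbor $j$ the net amount

$$E_{ij}=\chi_{ij}\Big[\varepsilon\big(\mathbf 1_{P_F}(i)-\mathbf 1_{P_F}(j)\big)+\sum_k\gamma_{ij}^k\tau_k(\omega_i,\omega_j)\Big]=-E_{ji}.$$

She also pays $\phi(i)$ the amount

$$R_i=\chi_{i\phi(i)}\,q_i(\omega_{\phi(i)})\big[u_i\eta_i-w_iA_i(\omega_i,\omega_{\phi(i)})\big]+e^{\beta_{\phi(i)}-\beta_i}(u_i+w_i+b_i).$$

We call the last term her *fine*. Her tax is

$$\hat t_i=\sum_{j\in\mathcal N(i)}E_{ij}+R_i-\sum_{j:\phi(j)=i}R_j.\tag{9}$$

## IV. A Concrete Example with UTP

A simpler game shows why parity matters. It combines trading posts [11] with the device in [4] of letting other agents set one's price. As in [4], it permits negative rates out of equilibrium, which we value at $-\infty$. It serves only as an illustration.

Take one link of capacity $c$. Agent $i$ posts a price $p_i\in\mathbb R$ and orders $y_{ij}\in\mathbb R$ from each neighbor $j$. Let

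$$\hat x_i=\frac cN+\sum_jy_{ij}-\sum_jy_{ji},\qquad \hat t_i=\sum_jp_jy_{ij}-p_i\sum_jy_{ji}.$$

The rates always sum to $c$ and the taxes to zero. At an NE, $\sum_jy_{ji}=0$, since otherwise agent $i$ would change her price. All neighbors of $i$ post the same price, since otherwise she would buy from one and sell to another. Prices therefore agree along walks of even length.

If $G$ has an odd cycle, all prices agree and every NE is efficient. An NE also exists. One needs orders with row sums $x_i^*-c/N$ and column sums zero, and these exist because the bipartite double cover of $G$ is connected.

If $G$ is bipartite, there is no net trade between its sides at an NE. Consider the example of [1], with $c=1$, $v_i=i\ln x_i$, and edges $\{1,2\},\{1,3\}$. The equilibrium rates are $(\frac13,\frac4{15},\frac25)$. Adding the edge $\{2,3\}$ gives the optimum $(\frac16,\frac13,\frac12)$. Theorem 1(c) shows that the obstruction is not special to this game.

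## V. Mechanism Properties

**Fact 1.** The mechanism (7), (9) is distributed, smooth and budget balanced.

Each of $E_{ij}$ and $R_i$ is a transfer between two neighbors and depends only on their messages. The remaining claims follow from the definitions.

**Theorem 1 (Necessity).** Consider any distributed mechanism and any efficient face $F$.

(a) If the mechanism fully implements and $F$ violates C1, no economy with face $F$ has a deliverable NE.

(b) If the mechanism is smooth and $F$ violates C2, almost no economy with face $F$ has an efficient deliverable NE.

(c) If the mechanism is smooth and $F$ violates C3, almost no economy with face $F$ has an efficient NE that is deliverable and self-financing.

**Theorem 2 (Sufficiency).** The smooth, budget balanced mechanism (7), (9) fully implements and is individually rational. If the face of an economy satisfies C1–C3, then every NE of that economy is deliverable and self-financing.

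**Corollary 1 (One Link).** Consider UTP with one link, and the economies whose optimal rates are all positive. If $G$ has an odd cycle, one smooth, fully implementing distributed mechanism makes all their NE deliverable and self-financing. If $G$ is bipartite, then under any smooth distributed mechanism almost none of them has an efficient NE with both properties.

Here $K_F=\{z:\sum_iz_i=0\}$. Condition C1 holds because every agent has a neighbor with a positive rate. Condition C2 holds because the vectors $e_i-e_j$ on the edges of $G$ span $K_F$. On a bipartite graph, any one of these vectors violates C3.

The same violation occurs in any UTP network with a bipartite $G$, as soon as two neighbors have positive optimal rates and use the same set of fully loaded links.

With several links, an odd cycle need not suffice. Take the constraints $x_i+x_{i+1}\le1$ for $i<N$. The face on which all of them bind has direction $(1,-1,1,\dots)$, so C2 holds there only if some agent is adjacent to all the others.

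The first two lemmas are used for Theorem 1. We write $d_j$ for the differential with respect to $m_j$.

**Lemma 1 (First-Order Conditions).** Let $m$ be an efficient deliverable NE of a smooth distributed mechanism, in an economy with face $F$. Put $q=\nabla v(x^*)$.

(a) At $m$, the values of $d_j\hat x$ lie in $K_F$ and are supported in $\mathcal N[j]$.

(b) If $m$ is also self-financing and $G$ is bipartite with sides $S,\bar S$, then at $m$,

$$\sum_{i\in S}d\hat t_i=\sum_{i\in S}q_i\,d\hat x_i.$$

One would like to differentiate the last identity along the set of equilibria, but that set need not be a manifold. The next lemma avoids any assumption about its regularity.

**Lemma 2 (Null Images).** Let $Y$ be a smooth manifold, $\alpha$ a smooth 1-form on $Y$, and $\pi:Y\to\mathbb R^n$ a smooth map. Let $\sigma$ be a nonzero 2-form with constant coefficients on $\mathbb R^n$. If $\alpha=0$ and $d\alpha=\pi^*\sigma$ at every point of a set $Z\subset Y$, then $\pi(Z)$ is null.

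The remaining lemmas concern the mechanism (7), (9). Call agent $i$ *quiet* if $u_i=w_i=b_i=0$. For a proposal $(x,q)$, define

$$f_i=\varepsilon\sum_{j\in\mathcal N(i)}\big(\mathbf 1_{P_F}(i)-\mathbf 1_{P_F}(j)\big),\qquad s_i=q_ix_i-f_i.$$

Then $s_i\ge0$, with strict inequality if $\mathcal N[i]$ meets $P_F$. When all agents are quiet and announce the same $\omega\in\Omega$, agent $i$ receives $x_i$ and pays $f_i$.

**Lemma 3 (Budget Line).** Suppose that all neighbors of $i$ are quiet and announce the same $\omega\in\Omega$, with proposal $(x,q)$. Every message of $i$ then satisfies

$$q_i\hat x_i-\hat t_i\le\chi(\omega_i,\omega)\,s_i.\tag{10}$$

Moreover, she can obtain any rate $y\in[0,x_i+\eta_i]$ at a tax arbitrarily close to $q_iy-s_i$.

**Lemma 4 (Consensus).** At every NE, all agents are quiet and announce the same $\omega\in\Omega$.

**Lemma 5 (Feasibility of Deviations).** Suppose that all agents are quiet and announce the same $\omega\in\Omega$, whose face is served. Then every unilateral deviation gives an allocation in $X$.

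*Proof of Theorem 1.* (a) Let $m$ be a deliverable NE with allocation $x\in\operatorname{ri}F$. Let $i$ be an unsaturated agent with $g_i(x)=0$. A deviation by $i$ gives some $y\in X$ that agrees with $x$ outside $\mathcal N[i]$. By down-closedness,

$$x^{(i)}+(y_i-x_i)e_i=y^{(i)}\in X,$$

so $y_i\le x_i$.

Since $i$ cannot raise her rate, $m$ remains an NE when a linear term with any slope $\theta_i>0$ is added to $v_i$. But some point of $X$ gives $i$ more than $x_i$, and for large $\theta_i$ that point has higher welfare than $x$. This contradicts full implementation.

For (b) and (c), let $\Lambda$ be the set of pairs $(x^*,\nabla v(x^*))$ over all economies with face $F$ that have an NE of the stated kind. It suffices to show that $\Lambda$ is null in the $N$-dimensional space $\operatorname{aff}F\times K_F^\perp$. Indeed, for each fixed $v$, the exceptional $\theta$ lie in the image of $\Lambda$ under the locally Lipschitz map (1).

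(b) Let $K'$ be the span of those vectors in $K_F$ that are supported in some $\mathcal N[j]$. Since $K'\ne K_F$, there is a linear functional $h$ that vanishes on $K'$ but not on $K_F$.

By Lemma 1(a), each NE in question is a critical point of $h\circ\hat x$. By Sard's theorem, the critical values of a $C^\infty$ map form a null set [10]. Since $h$ is nonconstant on $\operatorname{aff}F$, the corresponding allocations form a null subset of $\operatorname{aff}F$. Thus $\Lambda$ is null.

(c) Now $G$ is bipartite, and $z_S\notin K_F$ for some $z\in K_F$. Hence $p\cdot z_S\neq0$ for some $p\in K_F^\perp$. This means that

$$\sigma=\sum_{i\in S}dq_i\wedge dx_i$$

is nonzero on $\operatorname{aff}F\times K_F^\perp$. On $Y=\big(\prod_i\mathcal M_i\big)\times K_F^\perp$, define

$$\alpha=\sum_{i\in S}(q_i\,d\hat x_i-d\hat t_i),\qquad\pi(m,q)=(\operatorname{pr}\hat x(m),\,q),$$

where $\operatorname{pr}$ is the orthogonal projection onto $\operatorname{aff}F$.

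Let $Z$ consist of the pairs $(m,\nabla v(x^*))$ arising from the NE in question. Lemma 1(b) gives $\alpha=0$ on $Z$. Lemma 1(a) gives $d(\operatorname{pr}\hat x)=d\hat x$ at these points, so there

$$d\alpha=\sum_{i\in S}dq_i\wedge d\hat x_i=\pi^*\sigma.$$

By Lemma 2, $\Lambda=\pi(Z)$ is null. ∎

*Proof of Theorem 2.* Given an economy, put $x=x^*$ and $q=\nabla v(x^*)$. This pair is a proposal for a suitable $C$ and all small $\varepsilon$. Let all agents be quiet and announce a corresponding $\omega\in\Omega$. By (10) and concavity, any deviation gives agent $i$ at most

$$v_i(\hat x_i)-q_i\hat x_i+s_i\le v_i(x_i)-q_ix_i+s_i=v_i(x_i)-f_i.$$

This profile is therefore an NE.

Now take any NE. By Lemma 4, it is a quiet consensus on some proposal $(x,q)$. The second part of Lemma 3 gives

$$v_i(y_i)-q_iy_i\le v_i(x_i)-q_ix_i\qquad\text{for }0\le y_i\le x_i+\eta_i.\tag{11}$$

If $i$ is unsaturated, then $\eta_i>0$, and concavity extends (11) to all $y_i\ge0$. If $i$ is saturated, (11) already covers all her feasible rates. Hence, for every $y\in X$,

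$$\sum_iv_i(y_i)-\sum_iv_i(x_i)\le q\cdot(y-x)\le0,$$

so $x=x^*$.

Taking $y_i=0$ in (11) gives $v_i(x_i)-f_i\ge v_i(0)+s_i\ge v_i(0)$, which is individual rationality. The last claim of the theorem follows from Lemma 5 and Fact 1. ∎

## VI. Relaxing Budget Balance or Smoothness

Two modifications of the mechanism show which requirement is responsible for each condition.

**Theorem 3.** There are fully implementing, individually rational distributed mechanisms of each of the following kinds.

(a) The mechanism is smooth and satisfies $\sum_i\hat t_i\ge0$ at all messages. Every NE is deliverable whenever the face of the economy satisfies C1 and C2.

(b) The mechanism is locally Lipschitz and budget balanced. Every NE is deliverable whenever the face of the economy satisfies C1.

Parts (a) and (b) of Theorem 1 show that these conditions cannot be weakened.

*Proof.* (a) Redefine the served faces as those satisfying C1 and C2. Put $\gamma=0$ and add to $\hat t_i$ the term

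$$\chi_{i\phi(i)}\big[\tau_i(\omega_i,\omega_{\phi(i)})+\varepsilon\mathbf 1_{P_F}(i)\big],$$

which is paid to no agent. It is nonnegative by (5), and because $\tau_i=0$ for $i\notin P_F$.

Increase $f_i$ by $\varepsilon$ for $i\in P_F$. For these agents we still have $f_i\le N\varepsilon<q_ix_i$. Equations (3) and (8) are used only to obtain formula (12) in the proof of Lemma 3, and that formula now holds directly. Lemmas 3–5 and the proofs of full implementation and individual rationality therefore apply unchanged.

(b) Redefine the served faces as those satisfying C1. Use the coordinate projections for every face, and omit (6). Multiply $\chi(\omega',\omega)$ by

$$\kappa=\min_{k\in P_F}\min\{x_k/x_k',\;x_k'/x_k\}.$$

The new $\chi$ is locally Lipschitz and keeps all its properties other than smoothness. Lemmas 3 and 4, full implementation, individual rationality and budget balance are unaffected.

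Suppose that $i$ deviates from a quiet consensus on a served face. Her own rate is at most $x_i+u_i\eta_i$. A neighbor $k$ receives either zero or at most

$$(1-u_i)\,\kappa\max\{x_k,x_k'\}\le(1-u_i)x_k.$$

Hence $0\le\hat x\le(1-u_i)x+u_i(x^{(i)}+\eta_ie_i)$, and the right side lies in $X$. ∎

## VII. Discussion and Conclusion

A tree is enough for distributed implementation, as [1] shows. It is not enough for a smooth mechanism that must operate on the network's own capacity and money. On one link with positive optimal rates, for almost every economy, an efficient NE must burn money or admit a deviation that causes a deficit or an overload. Adding one edge that closes an odd cycle removes the obstruction, however large the tree.

The proofs of Theorem 1(b) and (c) use only small deviations and smoothness near the NE. A piecewise smooth mechanism can thus escape them only by placing its equilibria on its kinks, as in Theorem 3(b).

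Our constructions establish existence and have clear limits. They use $N(2N+5)$ real numbers, whereas the dimension in [1] is linear in $N$ for a fixed number of links. The fine is a continuous integer game and is open to the objections in [12]. Feasibility is guaranteed only against unilateral deviations, and we prove nothing about mixed equilibria or learning. It remains open whether C1–C3 suffice for mechanisms with linear message dimension and payoffs that are concave in each agent's own message.

## Appendix

### A. Proof of Lemma 1

(a) Let $p\in Q_F$. By deliverability, $p\cdot\hat x(\cdot,m_{-j})$ is maximized at $m_j$, so $p\cdot d_j\hat x=0$. Since $Q_F$ spans $K_F^\perp$, the values of $d_j\hat x$ lie in $K_F$. They are supported in $\mathcal N[j]$ because the mechanism is distributed.

(b) Optimality of $m_j$, self-financing and part (a) give, in that order,

$$d_j\hat t_j=q_j\,d_j\hat x_j,\qquad\sum_id_j\hat t_i=0,\qquad\sum_iq_i\,d_j\hat x_i=0.$$

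Put $\psi_{ij}=d_j\hat t_i-q_i\,d_j\hat x_i$. Then $\psi_{jj}=0$ and $\sum_i\psi_{ij}=0$.

No other agent on the side of $j$ hears $m_j$, so $\psi_{ij}=0$ for every $i$ on that side. The sum of $\psi_{ij}$ over the opposite side must then vanish too. Thus $\sum_{i\in S}\psi_{ij}=0$ for every $j$, which is the claim. ∎

### B. Proof of Lemma 2

We use induction on $k=\dim Y$. If $k=0$, then $\pi(Z)$ is countable. Otherwise, by taking a countable cover by charts, we may assume that $Y$ is open in $\mathbb R^k$. Write $\alpha=\sum_r\alpha_r\,dy_r$.

Let $Z_0$ be the set of points of $Z$ at which every $d\alpha_r$ vanishes. At these points $\pi^*\sigma=d\alpha=0$. A surjective linear map pulls a nonzero form back to a nonzero form, so they are critical points of $\pi$. By Sard's theorem, $\pi(Z_0)$ is null.

Every other point of $Z$ lies in one of the submanifolds

$$Y_r=\{\alpha_r=0,\ d\alpha_r\neq0\},$$

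which have dimension $k-1$. Restriction to $Y_r$ commutes with $d$, so the hypotheses hold for the restrictions of $\alpha$ and $\pi$ and the set $Z\cap Y_r$. By induction, each $\pi(Z\cap Y_r)$ is null. ∎

### C. Proof of Lemma 3

We have $D_i=0$, and $R_j=0$ for every neighbor $j$. Write $\chi=\chi(\omega_i,\omega)$. If $\chi=0$, agent $i$ receives no rate and pays only her fine, so (10) holds.

Suppose that $\chi>0$, and evaluate $A_i$ and $\tau_i$ at $(\omega_i,\omega)$. By (2), $a_i=A_i$, so $A_i\ge0$. Then (7) gives

$$\hat x_i=\chi^{|\mathcal N(i)|}(1-w_i)(A_i+u_i\eta_i)\le\chi\,(A_i-w_iA_i+u_i\eta_i).$$

By (8), or by (3) when $G$ is bipartite,

$$\hat t_i=\chi\big[f_i+\tau_i+q_i(u_i\eta_i-w_iA_i)\big]+\text{fine}.\tag{12}$$

The fine is nonnegative, so (4) yields

$$q_i\hat x_i-\hat t_i\le\chi\,(q_iA_i-\tau_i-f_i)\le\chi s_i.$$

For the second claim, let $i$ announce $\omega$ and $b_i=0$. Then $\chi=1$, $A_i=x_i$ and $\tau_i=0$. Using only one of $u_i$ and $w_i$, she can obtain any $y\in[0,x_i+\eta_i]$. Her tax is $q_iy-s_i$ plus the fine, which tends to zero as $\beta_i\to\infty$. ∎

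### D. Proof of Lemma 4

If agent $i$ is not quiet, raising $\beta_i$ strictly lowers her fine, weakly raises the fines she collects, and changes nothing else. Hence all agents are quiet at an NE.

If $D_i>0$, agent $i$ can choose $b_i=1$ and a large $\beta_i$. This raises her rate by $D_i$ at an arbitrarily small cost. Hence $D_i=0$ for all $i$, so the neighbors of each agent announce a common point of $\Omega$.

It follows that all announcements lie in $\Omega$, and that agents joined by a walk of even length agree. If $G$ has an odd cycle, all agents agree.

Otherwise, suppose that the two sides announce distinct points $\omega'$ and $\omega$. Let $F$ and $(x,q)$ be the face and proposal of $\omega$. Since $P_F$ is nonempty, some agent $i$ who announces $\omega'$ has $\mathcal N[i]\cap P_F\ne\emptyset$. For this agent $s_i>0$ and $\chi(\omega',\omega)<1$.

Her current rate $y$ is at most $x_i+\eta_i$. This is clear if $\chi(\omega',\omega)=0$. Otherwise $y\le A_i\le x_i+|[\delta_i]_i|$, and the last term is at most $\varepsilon$ by (5) and vanishes if she is saturated.

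By (10), her tax is strictly greater than $q_iy-s_i$. The second part of Lemma 3 then gives her the same rate at a lower tax, a contradiction. ∎

### E. Proof of Lemma 5

Let agent $i$ deviate. Rates outside $\mathcal N[i]$ are unchanged. The last term of (7) vanishes for every agent, because $D_i=0$ and $b_j=0$ for $j\ne i$.

If $\chi(\omega_i,\omega)=0$, all agents in $\mathcal N[i]$ receive zero. The allocation then lies in $X$ by down-closedness.

Otherwise, put $\delta=\delta_i(\omega_i,\omega)$ and $y=x+\delta$. By (6), both $y$ and $x+2\delta$ lie in $F$. The definition of a proposal gives $x^{(i)}+2\eta_ie_i\in X$. Therefore

$$y^{(i)}+\eta_ie_i=\tfrac12\big(x^{(i)}+2\eta_ie_i\big)+\tfrac12(x+2\delta)^{(i)}\in X.$$

By (2), $y$ agrees with $x$ outside $\mathcal N[i]$, and $a_k\le y_k$ for every $k\in\mathcal N[i]$. Hence agent $i$ receives at most $y_i+u_i\eta_i$, and each neighbor $k$ receives at most $(1-u_i)y_k$. In vector form,

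$$0\le\hat x\le(1-u_i)\,y+u_i\big(y^{(i)}+\eta_ie_i\big).$$

The right side lies in $X$ by convexity, so $\hat x\in X$ by down-closedness. ∎
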